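# Active Set Size Control without Pivoting: A Sharp Threshold for Blended Frank-Wolfe Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The pivoting meta algorithm of Wirth, Besançon, and Pokutta solves linear systems to keep the active set of a Frank-Wolfe algorithm in $\mathbb R^n$ at $n+1$ vertices or fewer. We determine when a scalar test achieves nearly the same.

The blended pairwise Frank-Wolfe algorithm with sparsity factor $J$ admits a vertex only if the Frank-Wolfe gap exceeds $J$ times the local pairwise gap. Fix $\gamma>0$ and let $n$ be large. If $J\ge(\frac12+\gamma)\sqrt n$, we prove that the active set never exceeds $O(n\log(2D/\omega))$ vertices on any polytope of diameter $D$ and pyramidal width $\omega$. The constant $\frac12$ is sharp: on cubes whose dimension is a power of $4$, every $J<(\sqrt n-3)/2$ permits $n^2/2$ active vertices, with line-search and an objective of bounded condition number. On cubes, the worst-case size under line-search is polynomial in $n$ if and only if $J=\Omega(\sqrt n)$.

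We then give a gated Frank-Wolfe algorithm that solves no linear systems. Given the smoothness constant, it retains the standard convergence rates up to absolute constants, using one gradient and one linear minimization per iteration. Its active set has size $O(n\log(2D/\omega))$ on polytopes and $O(n\log n)$ on 0/1 polytopes.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathcal C}f(x),\tag{OPT}$$

where $f$ is smooth and convex and $\mathcal C\subseteq\mathbb R^n$ is compact and convex. The *Frank-Wolfe algorithm* (FW) (Frank and Wolfe, 1956) accesses $\mathcal C$ through a *linear minimization oracle* (LMO). Its best-known linearly convergent variants store the iterate as a convex combination of vertices, called the *active set*. These include the *away-step algorithm* (AFW) (Lacoste-Julien and Jaggi, 2015), *blended conditional gradients* (Braun et al., 2019), and the *blended pairwise algorithm* (BPFW) (Tsuji et al., 2022). The size of the active set determines the memory, the cost of an iteration, and the sparsity of the output.

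By Carathéodory's theorem, $n+1$ vertices always suffice. Algorithms that enforce this bound maintain affine independence. Examples are Wolfe's method (Wolfe, 1976), the representation reduction of Beck and Shtern (2017), the limited-memory method of Zhou et al. (2018), and the *pivoting meta algorithm* (PM) of Wirth et al. (2025). Decomposition-invariant methods avoid the active set, but they need more information about $\mathcal C$ than an LMO provides (Garber and Meshi, 2016).

Wirth et al. (2025) report two observations that motivate this work. First, the linear systems in PM can be numerically delicate, to the point that their implementation refactorizes at every insertion. Second, BPFW was already sparse in their experiments, without any pivoting; see also Besançon (2025). This raises the question of whether the rule by which BPFW admits vertices can replace the linear algebra.

Algorithm 1 states that rule with the *sparsity factor* $J\ge1$ proposed by Tsuji et al. (2022). The standard algorithm has $J=1$.

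> **Algorithm 1: BPFW with sparsity factor $J$ (BPFW$_J$)**
>
> **Input:** a vertex $x^{(0)}$. Set $\mathcal S^{(0)}=\{x^{(0)}\}$.
>
> For $t=0,1,\dots$, with $g=\nabla f(x^{(t)})$:
> 1. Let $a$ maximize and $w$ minimize $\langle g,\cdot\rangle$ over $\mathcal S^{(t)}$. Let $v$ be a vertex minimizing $\langle g,\cdot\rangle$ over $\mathcal C$.
> 2. If $\langle g,x^{(t)}-v\rangle>J\langle g,a-w\rangle$, take a FW step toward $v$. Otherwise, move weight from $a$ to $w$.
> 3. Let $\mathcal S^{(t+1)}$ be the set of vertices with positive weight.
>
> *With line-search*, each step minimizes $f$ exactly over its feasible segment.

### 1.1 Contributions

**A scalar test controls the active set.** Theorem 3.2 bounds the active set of BPFW$_J$ for every $J>1$, regardless of the objective and the step sizes. On a polytope of diameter $D$ and pyramidal width $\omega$, the bound is $O(n\log(2D/\omega))$ once $J\ge(\frac12+\gamma)\sqrt n$, for fixed $\gamma>0$ and large $n$.

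**A sharp threshold.** Theorem 4.1 shows that any family of sufficiently orthogonal sign vectors is an active set of BPFW$_J$ with line-search on the cube. Together, the two theorems give the following worst-case sizes on the cube (Corollary 4.2).

| Sparsity factor | Worst-case active set size |
|---|---|
| $J\ge(\frac12+\gamma)\sqrt n$, with $\gamma>0$ fixed | $O(n\log n)$ |
| $0.43\sqrt n\le J<\frac{\sqrt n-3}2$, with $n$ a power of $4$ | between $n^2/2$ and $O(n^2\log n)$ |
| $J=\Omega(\sqrt n)$ | polynomial |
| $J=o(\sqrt n)$ | superpolynomial |

On other polytopes, superpolynomial growth for $J=o(\sqrt n)$ occurs while the error is still inverse polynomial in the number of active vertices (Theorem 4.3).

**Size control at the standard rates.** The usual analysis of BPFW$_J$ loses a factor of order $J^2$, which is of order $n$ at the threshold. The *gated Frank-Wolfe algorithm* (GFW) avoids this loss when the smoothness constant is known (Theorems 5.2 and 5.3). On polytopes, its active set is within a factor $O(\log(2D/\omega))$ of Carathéodory's bound. On integral polytopes, the factor is also $O(\log(2D))$. At a prescribed accuracy, the dimension can be replaced by that of any affine subspace sufficiently close to $\mathcal C$.

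**Origin of the techniques.** Our determinant potentials are those of ellipsoidal rounding (Khachiyan, 1996) and of the eluder dimension (Russo and Van Roy, 2013). Tensor powers are a standard tool for nearly orthogonal vectors (Welch, 1974; Alon, 2009). The closest geometric result is due to Barvinok (2014), who combines a polynomial lift with John's ellipsoid to approximate a convex body by a polytope with few vertices. Inner iterations on a quadratic model appear in conditional gradient sliding (Lan and Zhou, 2016), and inner products of active vertices are cached by Besançon et al. (2025).

All proofs are in Section 6. The paper is theoretical and reports no experiments.

## 2 Preliminaries

Norms are Euclidean, and $g_U$ is the orthogonal projection of $g$ onto a subspace $U$. The set $\mathcal C$ has diameter $D>0$ and extreme points $\mathcal V$, which we call vertices. The LMO is exact and returns a vertex. We write $h_t=f(x^{(t)})-\min_{\mathcal C}f$.

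With $g,a,w,v$ as in Algorithm 1, the *FW gap*, *local gap*, and *pairwise gap* are

$$\Gamma=\langle g,x^{(t)}-v\rangle,\qquad W=\langle g,a-w\rangle,\qquad \Phi=\langle g,a-v\rangle .$$

We have $\Phi\ge\Gamma$, and $\Gamma\ge h_t$ for convex $f$.

The *pyramidal width* of a polytope is the minimum $\omega$ of $\operatorname{dist}(F,\operatorname{conv}(\mathcal V\setminus F))$ over its nonempty proper faces $F$.

**Fact 2.1** (Lacoste-Julien and Jaggi, 2015; Peña and Rodríguez, 2019). *Let $\mathcal C$ be a polytope, $\mathcal T\subseteq\mathcal V$, $x\in\operatorname{conv}\mathcal T$, and $y\in\mathcal C\setminus\{x\}$. For every $g\in\mathbb R^n$,*

$$\max_{s\in\mathcal T,\,u\in\mathcal V}\langle g,s-u\rangle\ge\omega\,\frac{\langle g,x-y\rangle}{\|x-y\|}.$$

*The $n$-dimensional cube has $D/\omega=n$.*

The next definition lets us treat polytopes and general convex sets together.

**Definition 2.2** (Resolution). A run has *resolution* $\rho\in(0,D]$ up to time $t$ in either of the following cases:

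1. $\mathcal C$ is a polytope and $\rho=\omega$.
2. $\rho=\varepsilon/G$, and every iteration $i<t$ has FW gap at least $\varepsilon$ and $\|\nabla f(x^{(i)})\|\le G$.

**Lemma 2.3.** *Suppose a run has resolution $\rho$ up to time $t$. In every iteration $i<t$, there is a subspace $U$ that contains all differences of points of $\mathcal S^{(i)}\cup\{v\}$ and satisfies $\Phi\ge\rho\|g_U\|$.*

The lower bounds use two more known results.

**Fact 2.4** (Taylor et al., 2017). *Given finitely many triples $(x_t,g_t,f_t)$, let $B(s,t)=f_s-f_t-\langle g_t,x_s-x_t\rangle$. Let $\mu\ge0$ and $L_0>0$. Suppose that, for all $s,t$,*

$$B(s,t)\ge\frac\mu2\|x_s-x_t\|^2+\frac1{2L_0}\|g_s-g_t-\mu(x_s-x_t)\|^2.$$

*Then some $\mu$-strongly convex, $(L_0+\mu)$-smooth function on $\mathbb R^n$ has value $f_t$ and gradient $g_t$ at each $x_t$.*

A family of nonzero vectors has *coherence at most $\nu$* if $|\langle u,u'\rangle|\le\nu\|u\|\|u'\|$ for any two distinct members.

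**Fact 2.5.** *The set $\{\pm1\}^n$ contains the following families.*

1. *For $\nu\in(0,1)$: at least $\frac12e^{\nu^2n/2}$ vectors of coherence at most $\nu$.*
2. *For $n=4^k$ with $k\ge2$: $n^2/2$ vectors of coherence at most $1/\sqrt n$.*
3. *For $n=2^k$ and an integer $j\ge1$ with $2(j-1)<\sqrt n$: $n^j$ vectors of coherence at most $2(j-1)/\sqrt n$.*

The first family comes from greedy selection and Hoeffding's inequality. The second takes one word from each complementary pair of the Kerdock code. The third is the dual of an extended BCH code, and its coherence follows from the Carlitz–Uchiyama bound. See MacWilliams and Sloane (1977, Chapters 9 and 15).

## 3 Large sparsity factors

When BPFW$_J$ admits a vertex, the gradient is nearly constant on the active set compared with its drop at the new vertex. This remains true if some of the older vertices are later removed. At every time, the active set in order of admission is therefore a sequence of the following kind.

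**Proposition 3.1** (Separated sequences). *Let $z_1,\dots,z_m$ lie in an $r$-dimensional affine space and have pairwise distances at most $D$. Let $\rho\in(0,D]$ and $\theta\in[0,1]$. Suppose that for each $k$ there is a $(2/\rho)$-Lipschitz affine function $\varphi_k$ with*

$$\varphi_k(z_k)=1,\qquad|\varphi_k(z_j)|\le\theta\quad\text{for all }j<k.$$

*If an integer $p\ge1$ and $\delta\in(0,1)$ satisfy $\binom{r+p}p\theta^{2p}\le1-\delta$, then*

$$m\le\frac{16p}{\delta^2}\binom{r+p}p\ln\frac{5D}{\delta\rho}.$$

**Theorem 3.2** (Active set size of BPFW$_J$). *Run Algorithm 1 with any differentiable objective and any feasible step sizes, and suppose the run has resolution $\rho$ up to time $t$. Let $r\ge\dim\operatorname{aff}\mathcal S^{(t)}$ and $p\ge1$ be integers and let $\delta\in(0,1)$. If*

$$\binom{r+p}p\le(1-\delta)(2J-1)^{2p},$$

*then*

$$|\mathcal S^{(t)}|\le\frac{16p}{\delta^2}\binom{r+p}p\ln\frac{5D}{\delta\rho}.$$

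*In particular:*

1. *If $(2J-1)^2\ge(r+1)/(1-\delta)$, then $|\mathcal S^{(t)}|\le16\delta^{-2}(r+1)\ln\frac{5D}{\delta\rho}$.*
2. *If $J\ge0.43\sqrt n$ and $n$ exceeds an absolute constant, then $|\mathcal S^{(t)}|=O(n^2\log(2D/\rho))$.*
3. *If $2\le J_0\le\min\{J,\sqrt n\}$, then $|\mathcal S^{(t)}|\le\exp\big(O(nJ_0^{-2}\log J_0)\big)\log(2D/\rho)$.*

One may always take $r=n$. One may also take $r$ to be the dimension of the smallest face containing $x^{(t)}$, since this face contains $\mathcal S^{(t)}$. Thus, as with PM, the bound improves whenever the iterate lies on a low-dimensional face.

## 4 Small sparsity factors and the threshold

The lower bounds in this section do not depend on tie-breaking. Every step in the constructed runs is a FW step, and FW and AFW with line-search follow the same runs.

**Theorem 4.1** (Codes are active sets). *Let $J\ge1$ and $T\ge1$. Let $v_0,\dots,v_T\in\{\pm1\}^n$ have coherence at most $\nu<1/(2J+3)$. There is an $L$-smooth, $\mu$-strongly convex $f$ with $L/\mu\le325$ such that BPFW$_J$ with line-search on $[-1,1]^n$, started at $v_0$, reaches $\mathcal S^{(T)}=\{v_0,\dots,v_T\}$.*

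The parameter $2J+3$ here nearly matches $2J-1$ in Theorem 3.2. Let $N(n,J)$ be the largest size of an active set that BPFW$_J$ with line-search reaches on $[-1,1]^n$, over all smooth strongly convex objectives and all starting vertices.

**Corollary 4.2** (The threshold). *Let $n\ge2$.*

1. *For fixed $\gamma>0$ and $J\ge(\frac12+\gamma)\sqrt n$, we have $N(n,J)=O(n\log n)$.*
2. *If $n$ is a power of $4$ and $1\le J<(\sqrt n-3)/2$, then $N(n,J)\ge n^2/2$. For all $n$ and $J\ge0.43\sqrt n$, we have $N(n,J)=O(n^2\log n)$.*
3. *For $2\le J\le\sqrt n$,*
$$\tfrac12\exp\Big(\frac n{8(J+2)^2}\Big)\le N(n,J)\le\exp\Big(O\Big(\frac{n\log J}{J^2}\Big)\Big).$$
*The lower bound holds for all $J\ge1$.*
4. *For a sequence $J_n\ge1$, the size $N(n,J_n)$ is bounded by a polynomial in $n$ if and only if $\inf_nJ_n/\sqrt n>0$.*

We do not close the factor $\log J$ in the exponent of item 3. The same factor separates the classical bounds for nearly orthogonal vectors (Alon, 2009).

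The runs in Theorem 4.1 converge linearly, so their active sets become large only at very small errors. The next result shows that the growth also occurs at moderate accuracy.

**Theorem 4.3** (Growth at moderate accuracy). *Let $J\ge1$ and let $T\ge7J$ be an integer. Suppose that $\mathbb R^{n-1}$ contains $4T$ unit vectors of coherence at most $1/(224J)$. Then there are a polytope in $\mathbb R^n$, a starting vertex, and a strongly convex, $L$-smooth objective for which BPFW$_J$ with line-search satisfies*

$$|\mathcal S^{(T)}|=T+1\qquad\text{and}\qquad h_T\ge10^{-6}\,\frac{LD^2}{J^2T}.$$

By Fact 2.5, dimension $n=O(J^2\log T)$ suffices. If $J=o(\sqrt n)$, the same fact allows $T$ to be superpolynomial in $n$. In that regime, the active set size at accuracy $\varepsilon$ has no bound polynomial in $n$ and $\log(LD^2/\varepsilon)$.

Finally, the logarithm in Theorem 3.2 cannot be dropped in general.

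**Proposition 4.4.** *For every $J\ge1$ and $T\ge3$, there are a polytope in $\mathbb R^3$ with $\log(D/\omega)=O(T\log(2J))$, a starting vertex, and a smooth strongly convex objective for which BPFW$_J$ with line-search has $|\mathcal S^{(T)}|=T+1$.*

## 5 The gated Frank-Wolfe algorithm

Suppose $m$ vertices are active. They span at most $m-1$ dimensions, so Theorem 3.2 suggests a sparsity factor of order $\sqrt m$. About $m$ local steps may then be needed to match the progress of one FW step. On a quadratic model with a cached Gram matrix, each local step costs only $O(m)$ operations and needs no oracle call. Algorithm 2 therefore performs all of them within one iteration.

> **Algorithm 2: Gated Frank-Wolfe algorithm (GFW)**
>
> **Input:** a vertex $x^{(0)}$ and a smoothness constant $L$ of $f$. Set $\mathcal S=\{x^{(0)}\}$, with weight $\alpha_{x^{(0)}}=1$.
>
> For $t=0,1,\dots$:
> 1. Set $x=x^{(t)}$, $g=\nabla f(x)$, and $m=|\mathcal S|$. Compute $a$, $v$, and $\Phi=\langle g,a-v\rangle$. Stop if $\Phi=0$.
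> 2. Set $\tau=\Phi/(4\sqrt m)$ and $y=x$. Define $q(z)=\langle g,z-x\rangle+\frac L2\|z-x\|^2$.
> 3. Repeat at most $m$ times:
>    - Let $\bar g=\nabla q(y)$. Let $a'$ maximize and $w'$ minimize $\langle\bar g,\cdot\rangle$ over $\mathcal S$. Set $\bar W=\langle\bar g,a'-w'\rangle$.
>    - **Gate, if $\bar W\le\tau$.** If $\langle\bar g,y-v\rangle\ge\Phi/2$, admit $v$ by the FW step that minimizes $q$ on $[y,v]$. Leave the inner loop whether or not $v$ is admitted.
>    - **Local step, if $\bar W>\tau$.** Move weight $\eta=\min\{\alpha_{a'},\bar W/(L\|a'-w'\|^2)\}$ from $a'$ to $w'$ and update $y$. If $a'$ now has weight zero, leave the inner loop. We call this a *drop iteration*.
> 4. Remove the vertices of weight zero. Set $x^{(t+1)}=y$ and $\mathcal S^{(t+1)}=\mathcal S$.

The key point of the analysis is that the gate rejects $v$ only when the local steps have already made comparable progress.

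**Proposition 5.1** (One iteration of GFW). *Let $f$ be $L$-smooth. An iteration of GFW uses one gradient, one LMO call, and $O(nm+m^2)$ arithmetic operations. It does not increase $f$. Unless it is a drop iteration,*

$$f(x^{(t)})-f(x^{(t+1)})\ge\min\Big\{\frac\Phi4,\frac{\Phi^2}{96LD^2}\Big\}.$$

**Theorem 5.2** (Convergence rates of GFW). *Let $\mathcal C$ be compact and convex, and let $f$ be convex and $L$-smooth. Then $h_t\le192LD^2/t$ for $t\ge1$. If, in addition, $\mathcal C$ is a polytope and $f$ is $\mu$-strongly convex, then*

$$h_t\le h_0\exp\Big(-\frac{\mu\omega^2}{96LD^2}\,t\Big).$$

**Theorem 5.3** (Active set size of GFW). *The following hold at every iteration $t$ of GFW.*

1. *Suppose the run has resolution $\rho$ up to time $t$. If every point of $\mathcal S^{(t)}$ is within distance $\rho/20$ of one affine subspace of dimension $r\ge1$, then*
$$|\mathcal S^{(t)}|\le1+14\,r\ln(8D/\rho).$$
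2. *If $\mathcal V\subseteq\mathbb Z^n$ and $r=\dim\operatorname{aff}\mathcal S^{(t)}$, then*
$$|\mathcal S^{(t)}|\le1+4\,r\log_2(2D).$$

In particular, $|\mathcal S^{(t)}|\le1+2n\log_2(4n)$ on every 0/1 polytope, however small its pyramidal width.

### 5.1 Comparison to PM

PM gives the exact bound $\dim\mathcal C+1$, applies to many base algorithms, and changes only the representation of the iterate. GFW is a single algorithm that needs $L$ and loses a logarithmic factor. In exchange, it has two advantages.

First, GFW changes weights only by FW and pairwise steps. It needs no factorization and no rank decision. The alternative is to make the linear algebra itself more robust, as Bělík et al. (2025) do with QR updates.

Second, PM removes a vertex only when there is an exact affine dependence, whereas Theorem 5.3 benefits from approximate ones. Suppose that, for every $r\ge1$, the set $\mathcal C$ lies within distance $Kr^{-\beta}$ of an affine subspace of dimension at most $r$, where $\beta>0$. Suppose also that $\|\nabla f\|\le G$ on $\mathcal C$. Until the FW gap falls below $\varepsilon\le GD$, GFW holds

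$$O\Big(\big\lceil(20KG/\varepsilon)^{1/\beta}\big\rceil\log(2GD/\varepsilon)\Big)$$

vertices, independently of $n$.

## 6 Proofs

### 6.1 Upper bounds for BPFW$_J$

**Proof of Lemma 2.3.** In the second case of Definition 2.2, take $U=\mathbb R^n$. Then $\Phi\ge\Gamma\ge\varepsilon\ge\rho\|g\|$.

In the first case, let $\mathcal T=\mathcal S^{(i)}\cup\{v\}$. Let $F$ be the smallest face containing $\mathcal T$, and let $U$ be its direction space. The centroid $\bar x$ of $\mathcal T$ lies in the relative interior of $F$. If $g_U\ne0$, then $y=\bar x-\eta g_U$ lies in $F$ for small $\eta>0$. Fact 2.1, applied to $\bar x$ and $y$, gives $\Phi\ge\omega\|g_U\|$. ∎

**Proof of Proposition 3.1.** Identify the affine space isometrically with $\mathbb R^r$, so that $z_1=0$. Let $\kappa=D/\rho\ge1$ and $M=\binom{r+p}p$. In the $M$-dimensional space of symmetric $p$-tensors over $\mathbb R^{r+1}$, define

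$$\psi_k=(1,z_k/D)^{\otimes p},\qquad \xi_k=(\varphi_k(0),D\nabla\varphi_k)^{\otimes p}.$$

Since $|\varphi_k(0)|\le1$, we have

$$\langle\xi_k,\psi_j\rangle=\varphi_k(z_j)^p,\qquad\|\psi_k\|^2\le2^p,\qquad\|\xi_k\|^2\le(5\kappa^2)^p.$$

Let $s=\delta/(2M)$ and $\sigma=s/(5\kappa^2)^p$. Define

$$A_0=\sigma I,\qquad A_k=\frac{A_{k-1}+s(\psi_k\psi_k^\top+\sigma I)}{1+s}.$$

By induction, $A_k-\sigma I$ is a nonnegative combination of the matrices $\psi_j\psi_j^\top$, $j\le k$, with total weight at most one. Hence

$$\xi_k^\top A_{k-1}\xi_k\le\theta^{2p}+s\le\frac{1-\delta/2}M.$$

As $\langle\xi_k,\psi_k\rangle=1$, the Cauchy–Schwarz inequality gives $\psi_k^\top A_{k-1}^{-1}\psi_k\ge M/(1-\delta/2)$. By the matrix determinant lemma,

$$\ln\frac{\det A_k}{\det A_{k-1}}\ge\ln\Big(1+\frac{sM}{1-\delta/2}\Big)-M\ln(1+s)\ge-\ln\Big(1-\frac\delta2\Big)-\frac\delta2\ge\frac{\delta^2}8.$$

On the other hand, $\operatorname{tr}A_m\le M\sigma+2^p$. The arithmetic-geometric mean inequality yields

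$$\frac{m\delta^2}8\le\ln\frac{\det A_m}{\det A_0}\le M\ln\Big(1+\frac{2(10\kappa^2)^p}\delta\Big)\le2pM\ln\frac{5\kappa}\delta.\qquad∎$$

**Proof of Theorem 3.2.** List $\mathcal S^{(t)}$ as $z_1,\dots,z_m$ in order of most recent entry. Take $\varphi_1\equiv1$.

For $k\ge2$, consider the iteration in which $z_k=v$ last entered. The vertices $z_1,\dots,z_{k-1}$ were active at that time, and $\Phi\ge\Gamma>JW$. With $U$ from Lemma 2.3, define

$$\varphi_k(z)=1-\frac{\langle g_U,z-v\rangle}{\Phi-W/2}.$$

For $j<k$, we have $\langle g_U,z_j-v\rangle=\langle g,z_j-v\rangle\in[\Phi-W,\Phi]$. Therefore

$$|\varphi_k(z_j)|\le\frac W{2\Phi-W}\le\frac1{2J-1}.$$

Moreover, $\varphi_k(z_k)=1$ and $\|\nabla\varphi_k\|\le2\|g_U\|/\Phi\le2/\rho$. Proposition 3.1 with $\theta=1/(2J-1)$ gives the general bound.

Item 1 is the case $p=1$.

For item 2, take $r=n$, $p=2$, and $\delta=0.05$. The hypothesis holds for large $n$, because $\binom{n+2}2=(\frac12+o(1))n^2$ and $0.95\cdot0.86^4>0.51$.

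For item 3, take $r=n$ and $p=\lceil4n/J_0^2\rceil\le5n/J_0^2$. Since $J_0\ge2$, we have $2J-1\ge3J_0/2$, and

$$\binom{n+p}p\le\big(e(1+n/p)\big)^p\le\Big(\frac{eJ_0^2}2\Big)^p\le\Big(\frac{2e}9\Big)^p(2J-1)^{2p}.$$

So $\delta=1/3$ is admissible, and $p\binom{n+p}p=\exp(O(nJ_0^{-2}\log J_0))$. ∎

### 6.2 Lower bounds

All three constructions prescribe a path and the gradients along it. Let $v_0,\dots,v_T$ be vertices. Let $x_0=v_0$, and let $x_{t+1}$ lie in the open segment between $x_t$ and $v_{t+1}$. Consider the following conditions on vectors $g_0,\dots,g_T$, for all $t<T$:

- **(F1)** $v_{t+1}$ is the unique minimizer of $\langle g_t,\cdot\rangle$ over $\mathcal C$.
- **(F2)** $\langle g_t,x_t-v_{t+1}\rangle>J\max_{i,j\le t}\langle g_t,v_i-v_j\rangle$.
- **(F3)** $\langle g_{t+1},v_{t+1}-x_t\rangle=0$.

**Lemma 6.1.** *Suppose (F1)–(F3) hold, $f$ is strongly convex, and each $\nabla f(x_t)$ is a positive multiple of $g_t$. Then BPFW$_J$ with line-search, started at $v_0$, has $x^{(t)}=x_t$ and $\mathcal S^{(t)}=\{v_0,\dots,v_t\}$ for $t\le T$. These vertices are distinct.*

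*Proof.* We use induction on $t$. By (F1) and (F2), the algorithm takes a FW step toward $v_{t+1}$. This vertex is new, by (F2) and $J\ge1$. By (F3) and strong convexity, the line-search returns $x_{t+1}$. The step size lies in $(0,1)$, so no vertex is dropped. ∎

**Lemma 6.2.** *Let $c\in(0,1]$. Let $x_0,\dots,x_T$ have step lengths $\ell_t=\|x_{t+1}-x_t\|>0$, each at most $c/20$ times the preceding one. Let $e_0,\dots,e_{T-1}$ be unit vectors with $\langle e_t,x_t-x_{t+1}\rangle\ge c\ell_t$. Then there is an $L$-smooth, $\mu$-strongly convex $f$ with $L/\mu\le13/c^2$ such that $\nabla f(x_t)=\ell_te_t$ for $t<T$ and $\nabla f(x_T)=0$.*

*Proof.* Set $\ell_T=0$. Prescribe at $x_t$ the value $c\ell_t^2/2$ and the stated gradient. Fix $s\ne t$ and let $\ell=\ell_{\min\{s,t\}}$. The steps after the one with index $\min\{s,t\}$ have total length at most $c\ell/19$.

If $s>t$, then

$$B(s,t)\ge-\frac{c\ell^2}2+c\ell^2-\frac{c\ell^2}{19}\ge0.44\,c\ell^2.$$

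If $s<t$, then

$$B(s,t)\ge\frac{c\ell^2}2-\frac{c\ell^2}{800}-\frac{c\ell}{20}\cdot\frac{20\ell}{19}\ge0.44\,c\ell^2.$$

The two points differ by at most $1.06\ell$, and their gradients differ by at most $1.05\ell$. For $\mu=c/4$ and $L_0=3/c$, the right-hand side in Fact 2.4 is thus at most

$$\Big(\frac{1.06^2}8+\frac{1.315^2}6\Big)c\ell^2<0.44\,c\ell^2.$$

Fact 2.4 applies, and $(L_0+\mu)/\mu\le13/c^2$. ∎

**Proof of Theorem 4.1.** Note that $\nu<1/5$. Every $x\in\operatorname{conv}\{v_0,\dots,v_t\}$ satisfies $\langle v_{t+1},v_{t+1}-x\rangle\ge(1-\nu)n$, so $\|v_{t+1}-x\|\ge4/5$. We may therefore let $x_0=v_0$ and obtain $x_{t+1}$ by moving from $x_t$ toward $v_{t+1}$ by the distance $\ell_t=100^{-t-1}$.

Let $g_T=0$. For $t<T$, let $g_t=-v_{t+1}+\beta_tv_t$, where $\beta_0=0$ and

$$\beta_t=\frac{\langle v_{t+1},v_t-x_{t-1}\rangle}{\langle v_t,v_t-x_{t-1}\rangle}\qquad(t\ge1).$$

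This choice gives (F3). It also gives $|\beta_t|\le2\nu/(1-\nu)<1$. Hence $g_t$ has the sign pattern of $-v_{t+1}$, which proves (F1).

Let $\lambda=(1+\nu)/(1-\nu)$, so that $1+|\beta_t|\le\lambda$. We claim that

$$|\langle g_t,v_j\rangle|\le\lambda\nu n\qquad\text{for all }j\le t.$$

For $j<t$, and for $j=t=0$, this follows from the coherence bound. For $j=t\ge1$, it follows because $\langle g_t,v_t\rangle=\langle g_t,x_{t-1}\rangle$ and $x_{t-1}\in\operatorname{conv}\{v_0,\dots,v_{t-1}\}$.

The maximum in (F2) is therefore at most $2\lambda\nu n$, whereas

$$\langle g_t,x_t-v_{t+1}\rangle\ge n\Big(1-\frac{2\nu^2}{1-\nu}-\lambda\nu\Big)=\lambda(1-3\nu)n.$$

The assumption $\nu<1/(2J+3)$ is equivalent to $1-3\nu>2J\nu$. This proves (F2).

Finally, $\|g_t\|\le\lambda\sqrt n$ and $\|x_t-v_{t+1}\|\le2\sqrt n$. The cosine of the angle between these two vectors is thus at least $(1-3\nu)/2\ge1/5$. Apply Lemma 6.2 with $c=1/5$ and $e_t=g_t/\|g_t\|$, and then Lemma 6.1. ∎

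**Proof of Corollary 4.2.** The upper bounds follow from Theorem 3.2 with $r=n$ and $D/\rho=D/\omega=n$. Bounded values of $n$ are covered by $N(n,J)\le2^n$. For the "if" part of item 4, use item 3 of that theorem with $J_0=\min\{J_n,\sqrt n\}$.

The lower bound in item 2 follows from Theorem 4.1 and Fact 2.5(2). The lower bound in item 3 uses Fact 2.5(1) with $\nu=1/(2J+4)$.

For the "only if" part of item 4, first note that $N(n,J)$ is nondecreasing in $n$. Indeed, for a new coordinate $z$, add $z+(z+1)^2$ to the objective and start at $z=-1$. The run stays in the facet $z=-1$ and is otherwise unchanged.

Let $n'$ be the largest power of $2$ with $n'\le n$. Theorem 4.1 and Fact 2.5(3), with $j=1+\lfloor\sqrt{n'}/(4J+8)\rfloor$, give

$$N(n,J)\ge(n/2)^{\sqrt{n/2}/(4J+8)}.$$

If $\inf_nJ_n/\sqrt n=0$, the exponent is unbounded along a subsequence. ∎

**Proof of Theorem 4.3.** Let $b=\lceil13J\rceil\le14J$, $N=2T\ge b$, and $\nu=1/(16b)$. By assumption, there are unit vectors $u_0,\dots,u_{N+b-1}\in\mathbb R^{n-1}$ of coherence at most $\nu$.

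*Auxiliary vectors.* Define

$$y_t=\sum_{j=0}^{b-1}\Big(1-\frac jb\Big)u_{t+j}\quad(0\le t\le N),\qquad d_t=y_{t+1}-y_t=-u_t+\frac1b\sum_{j=1}^bu_{t+j}\quad(0\le t<N).$$

Let $p_0=u_0$. For $1\le t\le N$, let $p_t=u_t+\beta_tu_{t-1}$, with $\beta_t$ chosen so that $\langle p_t,d_{t-1}\rangle=1/b$. We have $|\langle u_t,d_{t-1}\rangle-1/b|\le2\nu$ and $|\langle u_{t-1},d_{t-1}\rangle|\ge1-\nu$, so $|\beta_t|\le3\nu$.

Write $[\cdot]$ for the indicator of a condition. Then $|\langle p_t,u_i\rangle-[i=t]|\le4\nu=1/(4b)$ for all $i$. Consequently,

$$\Big|\langle p_t,d_s\rangle+[s=t]-\tfrac1b[s<t\le s+b]\Big|\le\frac1{2b},\tag{1}$$

$$\Big|\langle p_t,y_s\rangle-\big(1-\tfrac{t-s}b\big)[0\le t-s<b]\Big|\le\frac14.\tag{2}$$

These imply

$$\langle p_t,y_t-y_s\rangle\ge\frac1{2b}\qquad\text{for all }s\ne t.\tag{3}$$

For $t-b\le s<t$, sum (1) over $d_s,\dots,d_{t-1}$. For all other $s\ne t$, inequality (2) gives the lower bound $1/2$.

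*The instance.* In $\mathbb R^n$, let

$$x_t=\frac1N(y_t,t),\qquad g_t=\Big(p_t,-\frac1b\Big),\qquad f_t=-\frac t{bN}.$$

Let $v_0=x_0$ and $v_{t+1}=x_t+(d_t,1)$, and let $\mathcal C=\operatorname{conv}\{v_0,\dots,v_N\}$. Then $x_{t+1}=x_t+\frac1N(v_{t+1}-x_t)$. Each $v_t$ has norm at most $\sqrt2+\sqrt5$, so $D\le8$.

By (3), $B(s,t)=\langle p_t,y_t-y_s\rangle/N\ge1/(2bN)$ for $s\ne t$. Also, $\|g_s-g_t\|<3$. The inequalities of Fact 2.4 therefore hold strictly for $s\ne t$ with $\mu=0$ and $L_0=9bN$. They persist for a small $\mu>0$. This gives a strongly convex interpolant $f$ that is $L$-smooth with $L=10bN$.

*The run.* By (2) and $N\ge b$, we have $|\langle g_t,x_s\rangle|\le5/(4b)$. Together with (1), this gives

$$\big|\langle g_t,v_j\rangle+[j=t+1]\big|\le\frac3b\qquad(0\le j\le N).$$

Since $b\ge13$, condition (F1) follows. In particular, $v_1,\dots,v_N$ are vertices. So is $v_0$, which uniquely minimizes the last coordinate. The FW gap is at least $1-6/b\ge7/13$, and $J$ times the local gap is at most $6J/b\le6/13$. This proves (F2). Condition (F3) holds by the choice of $\beta_t$.

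Lemma 6.1 gives $|\mathcal S^{(T)}|=T+1$. Finally, $LD^2\le1280\,bT$, so

$$h_T\ge f_T-f_N=\frac1{2b}\ge\frac{LD^2}{2560\,b^2T}\ge10^{-6}\frac{LD^2}{J^2T}.\qquad∎$$

**Proof of Proposition 4.4.** Let $R=\lceil3\sqrt J\rceil$, $s_0=0$, and $s_j=R^j$ for $j\ge1$. Let $\mathcal C$ have the vertices $v_j=(s_j,s_j^2,s_j^3)$, $0\le j\le T$. For $t<T$, let $\hat g_t$ be the coefficient vector of the cubic $s(s-s_t)(s-2s_{t+1})$. Then $\langle\hat g_t,v_j\rangle$ is

- in $[0,2s_{t+1}^3/R^2]$ for $j\le t$, and zero for $j\in\{0,t\}$;
- at most $-s_{t+1}^3/2$ for $j=t+1$;
- positive for $j>t+1$.

So $\hat g_t$ satisfies (F1), satisfies (F2) with $v_0$ in place of $x_t$, and is orthogonal to $v_t-v_0$.

Given a path, let $g_0=\hat g_0$ and $g_T=0$. For $0<t<T$, let $g_t$ be the projection of $\hat g_t$ onto $(v_t-x_{t-1})^\perp$. Then (F3) holds. By continuity, there are a neighborhood of $v_0$ and a number $c\in(0,1]$ with the following property. For every path in this neighborhood, (F1) and (F2) hold, and the cosine between $g_t$ and $x_t-v_{t+1}$ is at least $c$ for all $t<T$. Take $\ell_t=\ell_0(c/20)^t$ with $\ell_0$ small, and apply Lemmas 6.2 and 6.1.

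It remains to bound $\omega$. It is the distance from the origin to the convex hull of certain integer vectors of norm at most $D$, and it is positive. It therefore equals the distance from the origin to the affine hull of at most three affinely independent such vectors. Its square is a ratio of two positive integer Gram determinants, with denominator at most $(2D)^4$. Hence $D/\omega\le4D^3$, where $D\le\sqrt3R^{3T}$. ∎

### 6.3 Analysis of GFW

**Proof of Proposition 5.1.** Store the Gram matrix of $\mathcal S$, which costs $O(nm)$ operations per admission. Computing $\langle g,s\rangle$ for all $s\in\mathcal S$ also costs $O(nm)$. A local step changes $\langle\bar g,s\rangle$ by $L\eta\langle w'-a',s\rangle$, so these values can be updated in $O(m)$ operations. The vector $y$ is needed only at the gate and at the end of the iteration. This proves the cost bound.

By smoothness, $f(y)\le f(x)+q(y)$. Since $q(x)=0$ and every step decreases $q$, the objective does not increase.

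Now suppose the iteration is not a drop iteration. Then every local step has $\eta=\bar W/(L\|a'-w'\|^2)$ and decreases $q$ by

$$\frac{\eta\bar W}2\ge\max\Big\{\frac{\eta\tau}2,\frac{\tau^2}{2LD^2}\Big\}.\tag{4}$$

There are three cases.

*The loop performs $m$ local steps.* By (4), $q$ decreases by at least $m\tau^2/(2LD^2)=\Phi^2/(32LD^2)$.

*The gate admits $v$.* Since $\langle\bar g,y-v\rangle\ge\Phi/2$, the FW step decreases $q$ by at least $\min\{\Phi/4,\Phi^2/(8LD^2)\}$.

*The gate rejects $v$.* Then $\langle\bar g,a-v\rangle<\tau+\Phi/2\le3\Phi/4$. Since $\langle g,a-v\rangle=\Phi$ and $\bar g-g=L(y-x)$, we get

$$LD\|y-x\|\ge\Phi/4.$$

Let $\Delta=-q(y)$, and write $y-x=\sum_i\eta_i(w_i'-a_i')$ as the sum of the local steps. The final local gap is at most $\tau$. By (4),

$$\langle\bar g,y-x\rangle\le\tau\sum_i\eta_i\le2\Delta.$$

Expanding $q(x)=0$ around $y$ gives

$$\frac L2\|y-x\|^2=\Delta+\langle\bar g,y-x\rangle\le3\Delta.$$

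Hence $\Delta\ge\Phi^2/(96LD^2)$. ∎

**Proof of Theorem 5.2.** A drop iteration removes a vertex and adds none. Any other iteration adds at most one. So at least $t/2$ of the first $t$ iterations are not drop iterations.

In iteration $0$, the local gap is zero and $v$ is admitted. Therefore $h_1\le h_0+q(v)\le LD^2/2$. In every later iteration that is not a drop iteration, Proposition 5.1 and $\Phi\ge h_t$ give

$$h_{t+1}\le h_t-\frac{h_t^2}{96LD^2}.$$

Such an iteration increases $1/h_t$ by at least $1/(96LD^2)$, and $1/h_1$ already exceeds this amount. This proves $h_t\le192LD^2/t$.

In the strongly convex case, let $x^*$ be the minimizer and suppose $x^{(t)}\ne x^*$. Then

$$\langle g,x^{(t)}-x^*\rangle\ge h_t+\frac\mu2\|x^{(t)}-x^*\|^2\ge\sqrt{2\mu h_t}\,\|x^{(t)}-x^*\|.$$

Fact 2.1 gives $\Phi^2\ge2\mu\omega^2h_t$. We also have $\Phi\ge h_t$ and $\mu\omega^2\le LD^2$. Each iteration that is not a drop iteration thus multiplies $h_t$ by at most $1-\mu\omega^2/(48LD^2)$. ∎

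**Proof of Theorem 5.3.** List $\mathcal S^{(t)}$ as $z_0,\dots,z_K$ in order of most recent entry, and let $u_j=z_j-z_0$. We may assume $K\ge1$. Write $\zeta=K/r$.

Fix $k\ge1$ and consider the gate at which $z_k=v$ was last admitted. The vertices $z_0,\dots,z_{k-1}$ were among the $m$ vertices active at that time. Hence $|\langle\bar g,u_j\rangle|\le\tau$ for $j<k$, and $\langle\bar g,z_0-v\rangle\ge\Phi/2-\tau\ge\Phi/4>0$. Therefore

$$\sum_{j<k}\langle\bar g,u_j\rangle^2\le\frac{\Phi^2}{16}\le\langle\bar g,u_k\rangle^2.\tag{5}$$

*Item 1.* Let $U$ be the subspace of Lemma 2.3 for that iteration. It contains $u_1,\dots,u_k$, so (5) also holds for $\bar g_U$. It contains $y-x$ as well, so

$$\|\bar g_U\|^2=\|g_U\|^2+2Lq(y)\le\|g_U\|^2\le\Phi^2/\rho^2.$$

Let $A_k=\frac{\rho^2}{16}I+\sum_{j\le k}u_ju_j^\top$. Then $\bar g_U^\top A_{k-1}\bar g_U\le\Phi^2/8$. By (5) and the Cauchy–Schwarz inequality, $u_k^\top A_{k-1}^{-1}u_k\ge1/2$. Since this holds for every $k$,

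$$\det A_K/\det A_0\ge(3/2)^K.$$

Let $E$ be the direction space of the given affine subspace, and let $\kappa=D/\rho\ge1$. The component of each $u_j$ in $E^\perp$ has norm at most $\rho/10$. Apply Fischer's inequality to the blocks $E$ and $E^\perp$, and bound the determinant of each block through its trace. This gives

$$K\ln\tfrac32\le r\ln(1+16\kappa^2\zeta)+0.16K.$$

If $\zeta<1$, there is nothing to prove. Otherwise, $\ln\zeta\le\zeta/10+\ln(10/e)$ yields

$$0.245\,\zeta\le\ln(17\kappa^2\zeta)\le\frac\zeta{10}+2\ln(8\kappa).$$

Hence $\zeta\le14\ln(8\kappa)$.

*Item 2.* Let $E_k=\operatorname{span}\{u_1,\dots,u_k\}$ and $\Lambda_k=E_k\cap\mathbb Z^n$. Let $Q_k$ be the restriction of $\sum_{j\le k}u_ju_j^\top$ to $E_k$. Define

$$\pi_k=\frac{\det Q_k}{(\det\Lambda_k)^2},\qquad\pi_0=1,$$

where $\det\Lambda_k$ is the covolume of $\Lambda_k$ in $E_k$.

If $u_k\in E_{k-1}$, then (5) and the Cauchy–Schwarz inequality give $u_k^\top Q_{k-1}^{-1}u_k\ge1$. Thus $\pi_k\ge2\pi_{k-1}$.

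Otherwise, let $d=\operatorname{dist}(u_k,E_{k-1})>0$. A Schur complement gives $\det Q_k=d^2\det Q_{k-1}$. The lattice $\Lambda_{k-1}+\mathbb Zu_k$ is a sublattice of $\Lambda_k$ of full rank, so $\det\Lambda_k\le d\det\Lambda_{k-1}$. Thus $\pi_k\ge\pi_{k-1}$.

The second case occurs exactly $r$ times. Also, $(\det\Lambda_K)^2$ is a positive integer. Therefore

$$2^{K-r}\le\pi_K\le\det Q_K\le(KD^2/r)^r.$$

Taking logarithms gives $\zeta-1\le\log_2\zeta+2\log_2D$. Since $\log_2\zeta\le\zeta/2+1$, we conclude that $\zeta\le4\log_2(2D)$. ∎
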